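\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Beyond PCA: the Exact Limit of Lipschitz Generators on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generator of a GAN usually has far fewer latent variables than the data have coordinates. For Gaussian data and the quadratic Wasserstein loss, the best linear generator is PCA, whereas an unconstrained generator can fill space and has no error at all. We determine the tradeoff between these extremes. If $D(R)$ is Shannon's distortion-rate function of the data, every $L$-Lipschitz generator with $r$ latent variables has squared error at least
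\[
\sup_{R>0}\Big\{D(R)-\frac{rL^2}{e^{2R/r}-1}\Big\}.
\]
This holds for every covariance and in every dimension. When $r$ is large, but small compared with the number of active eigenvalues, we show under two growth conditions that the bound is attained up to a factor $1+o(1)$ in $L$. In particular, linear generators are not optimal for Gaussian data. On white data, at the Lipschitz constant of PCA, an optimal generator explains $1.580\ldots$ times as much variance as PCA. The lower bound is a case of an entropy inequality valid for arbitrary data distributions.
\end{abstract}

\section{Introduction}
A Generative Adversarial Network (GAN) \cite{gan} models a distribution on $\RR^d$ as the law of $G(X)$, where $X\sim\cN(0,\bI_r)$. In applications $r$ is a small fraction of $d$, the generator $G$ is nonlinear, and its Lipschitz constant is often kept under control, for instance by spectral normalization \cite{sn,sagan}. How well can such a generator fit the data, given unlimited samples and perfect training? How much does nonlinearity help? What increase of the Lipschitz constant makes up for a smaller latent space?

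Feizi, Farnia, Ginart and Tse \cite{lqg} proposed to settle basic questions about GANs on a benchmark with Gaussian data $Y\sim\cN(0,\bK)$ and loss $W_2^2$, the least value of $\EE\|Y-G(X)\|^2$ over all couplings. They proved that the best linear generator is the rank-$r$ PCA of $\bK$. They also observed that an unconstrained generator reaches zero error by filling space. Neither fact gives a baseline for the neural generators with $r<d$ in their experiments. The missing quantity is
\begin{equation}\label{eq:E}
\cE(\bK,r,L):=\inf\Big\{W_2^2\big(\cN(0,\bK),\PP_{G(X)}\big):\ G:\RR^r\to\RR^d,\ \Lip(G)\le L\Big\},
\end{equation}
which is the subject of this paper. We call $\Tr\bK-\cE(\bK,r,L)$ the \emph{explained variance}.

\subsection{Examples}
For white data, $\bK=\bI_d$, our results take the following form.

First let $r\to\infty$ and $d/r\to\infty$. PCA is $1$-Lipschitz and explains variance $r$. The best $1$-Lipschitz generator explains
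\[
\big(\varphi^{-1}+2\log\varphi+o(1)\big)\,r=(1.580\ldots+o(1))\,r,\qquad \varphi=\tfrac{1+\sqrt5}{2}.
\]
Thus nonlinearity helps even when the data are Gaussian and no extra stretching is allowed.

Next fix $\Delta\in(0,1)$ and let $r\ll d\ll r^{3/2}$. The least Lipschitz constant that permits error $\Delta$ per coordinate is
\[
(1+o(1))\,e^{-1/2}\,\Delta^{\frac12-\frac{d}{2r}}.
\]

Finally, the lower bound needs no asymptotics. Take $d=32$ and $r=4$, one of the configurations trained in \cite{lqg}. Theorem \ref{thm:lower} with $\theta=4/35$ shows that a $W_2^2$ error of one tenth of the total variance requires $L>1900$. With $r=32$, the value $L=1$ gives zero error.

\subsection{The Optimal Tradeoff}
Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\bK$. For a water level $\theta\in(0,\lambda_1)$, put
\begin{equation}\label{eq:wf}
D_\theta=\sum_i\min(\lambda_i,\theta),\qquad R_\theta=\frac12\sum_{i:\lambda_i>\theta}\log\frac{\lambda_i}{\theta}.
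\end{equation}
These are the reverse water-filling equations, and $D(R_\theta)=D_\theta$ is the distortion-rate function of $Y$ \cite{cover}. We call the eigenvalues above $\theta$ \emph{active}. Our main result is that the optimal tradeoff in \eqref{eq:E} is the curve
\begin{equation}\label{eq:curve}
\boxed{\ L=2\sqrt\theta\,\sinh\frac{R_\theta}{r},\qquad \cE=D_\theta-r\theta\big(1-e^{-2R_\theta/r}\big).\ }
\end{equation}
No generator lies below this curve (Theorem \ref{thm:lower}). The curve is attained asymptotically when the active eigenvalues greatly outnumber the latent variables, under the conditions of Theorem \ref{thm:main}. The error in that theorem is small relative to the \emph{second} term of $\cE$ in \eqref{eq:curve}. This precision is what determines $L$ up to a factor $1+o(1)$.

The proof has three parts. The lower bound comes from comparing a Gaussian tube around the generated manifold with the tube around a linear one (Section \ref{sec:lower}). When $R_\theta/r$ is bounded, we match it with a polynomial generator whose coupling to the data is the ground state of a spherical spin glass (Section \ref{sec:bounded}). When $R_\theta/r\to\infty$, we match it with random polynomials whose degrees are inversely proportional to the eigenvalues (Section \ref{sec:large}).

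\subsection{Prior Work}
Earlier work on generators with few latent variables falls into three groups. (1) \emph{Linear and shallow models.} The PCA theorem of \cite{lqg} was extended to the $W_1$ loss in \cite{cho}. Exact results for two-layer autoencoders on Gaussian data appear in \cite{shev}. (2) \emph{Space-filling networks.} The papers \cite{bailey,pere,yang} bound, in order of magnitude, the size of a ReLU network that turns low-dimensional noise into a high-dimensional distribution. (3) \emph{Geometric budgets.} Closest to \eqref{eq:E} are principal curves of bounded length \cite{kegl}, Lipschitz generators fitted to a finite sample \cite{steph}, and Wasserstein fitting under a Sobolev budget \cite{koba}. These works study the existence and structure of optimizers, and rates in fixed dimension.

The picture of a folded manifold as a code goes back to Shannon \cite{shannon}. Covering arguments, such as those for Lipschitz widths \cite{petrova}, suggest that $r\log L$ should act as a rate, and we claim no novelty for that order of magnitude. A constant factor in the rate, however, changes $L$ by a power, and it cannot decide whether PCA is optimal. To our knowledge, neither the inequality behind \eqref{eq:curve} nor its sharpness was known.

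Several of our tools are borrowed. Lemma \ref{lem:tube} rests on a weighted form of Mourtada's comparison theorem for the Wills functional \cite[Theorem 4.1]{mourtada}. We use the ground state formula for spherical spin glasses \cite{chensen,jt}; the value $\int_0^1\sqrt{\xi''}$ that we need from it is the energy reached by Subag's algorithm \cite{subag}. Lemma \ref{lem:cover} is a soft covering lemma in the sense of \cite{wyner,han}, for a codebook that is a smooth random field. Such fields were studied as codes in \cite{fyodorov}. Lemma \ref{lem:repair} is a maximal function truncation as in \cite{acerbi}.

\section{A General Lower Bound for Lipschitz Generators}\label{sec:lower}
Throughout, $X\sim\cN(0,\bI_r)$, logarithms are natural, and $h$ is differential entropy. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Shannon's Lower Bound Revisited}
Shannon's lower bound on distortion says that data of high entropy cannot lie close to a small codebook. For a generator, the size of the codebook is replaced by the volume of a soft tube around the image of $G$, in which unlikely latent vectors are penalized. Bending the image cannot increase this volume.

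\begin{lemma}\label{lem:tube}
Let $G:\RR^r\to\RR^d$ be $L$-Lipschitz, let $c,\theta>0$, and set $f(y)=\inf_x\{\|y-G(x)\|^2+c\|x\|^2\}$. Then
\[
\int_{\RR^d}e^{-f(y)/(2\theta)}\,dy\le(2\pi\theta)^{d/2}\,(1+L^2/c)^{r/2}.
\]
\end{lemma}

This gives a lower bound for any data distribution.

\begin{theorem}\label{thm:general}
Let $Y$ and $V$ be independent random vectors in $\RR^d$ with finite second moments, with $\EE V=0$ and $h(Y+V)$ finite. For every $L$-Lipschitz $G:\RR^r\to\RR^d$ and all $c,\theta>0$,
\[
W_2^2(\PP_Y,\PP_{G(X)})\ge 2\theta\,h(Y+V)-\theta d\log(2\pi\theta)-\EE\|V\|^2-r\Big[c+\theta\log\Big(1+\frac{L^2}{c}\Big)\Big].
\]
\end{theorem}

The auxiliary noise $V$ fills in directions of small variance. It also makes the bound applicable to data without a density.

\subsection{Gaussian Data: Reverse Water-Filling}
For Gaussian data we choose $V$ to raise the inactive eigenvalues to the water level. Write
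\begin{equation}\label{eq:zL}
z_\theta=1-e^{-2R_\theta/r},\qquad L_\theta=2\sqrt\theta\,\sinh(R_\theta/r),\qquad\text{so that}\quad L_\theta^2=\frac{\theta z_\theta^2}{1-z_\theta}.
\end{equation}

\begin{theorem}\label{thm:lower}
For all $\bK$, $r$, $L$ and all $\theta\in(0,\lambda_1)$,
\[
\cE(\bK,r,L)\ \ge\ D_\theta-\frac{rL^2}{e^{2R_\theta/r}-1}\ =\ D_\theta-r\theta z_\theta\,\frac{L^2}{L_\theta^2}.
\]
\end{theorem}

For a given $L$, the right side is stationary in $\theta$ exactly when $L=L_\theta$, which is how the curve \eqref{eq:curve} arises. If $r<d$, every $L>0$ equals $L_\theta$ for some $\theta$. As a check, take $\bK=\bI_d$ and $r=d$. Then $L_\theta=1-\theta$, and the bound at $L=L_\theta$ is $d(1-L)^2$, the error of $G(x)=Lx$.

\section{Optimal Generators}\label{sec:upper}
To count the active eigenvalues, let
\[
\rho_i=\max(1-\theta/\lambda_i,\,0),\qquad N_\theta=\sum_i\rho_i .
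\]
The ratio $N_\theta/\rho_1$ is their effective number. For white data it equals $d$ at every water level.

\begin{theorem}\label{thm:main}
Consider a sequence of triples $(\bK,r,\theta)$, in any dimensions $d$, such that $r\to\infty$ and
\begin{itemize}
\item[(A1)] $r=o(N_\theta/\rho_1)$;
\item[(A2)] $(\lambda_1-\theta)N_\theta=o(rL_\theta^2)$;
\item[(A3)] $R_\theta\le r^{3/2}$ and $\Tr\bK\le r^{O(1)}\theta$.
\end{itemize}
Then
\[
\cE(\bK,r,L_\theta)=D_\theta-(1+o(1))\,r\theta z_\theta .
\]
If $R_\theta/r$ is bounded, (A1) alone suffices.
\end{theorem}

By Theorem \ref{thm:lower}, reducing $L_\theta$ by a fixed factor $1-\varepsilon$ raises the lower bound by at least $\varepsilon r\theta z_\theta$. So the generators in Theorem \ref{thm:main} have the least possible Lipschitz constant for their error, up to a factor $1+o(1)$.

Condition (A1) says that the latent space is a real bottleneck. Condition (A2) excludes eigenvalues that are large compared with $L^2$; recall that no direction of $G(X)$ can have variance above $L^2$. Condition (A3) is technical, and allows $L/\sqrt\theta$ to be as large as about $e^{\sqrt r}$. The theorem follows from two constructions.

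\subsection{Bounded Rate per Latent Variable}\label{sec:bounded}
If $R_\theta=O(r)$, then (A1) forces the active eigenvalues to be nearly equal, and it is enough to treat white data.

\begin{proposition}\label{prop:spin}
Fix $z\in(0,1)$ and let $L^2=z^2/(1-z)$. If $r\to\infty$ and $k/r\to\infty$, then
\[
k-\cE(\bI_k,r,L)\ge r\big(z-\log(1-z)-o(1)\big).
\]
\end{proposition}

The generator is a random projection of a polynomial map $\Psi$ on the sphere of radius $\sqrt r$, with $\ip{\Psi(x)}{\Psi(x')}=r\xi(\ip{x}{x'}/r)$. Its squared Lipschitz constant is about $\xi'(1)$ and its second moment is about $r\xi(1)$. The function $x\mapsto\ip{Y}{G(x)}$ is a spin glass Hamiltonian, whose maximum is at least about $r\int_0^1\sqrt{\xi''}$. The kernel that meets Theorem \ref{thm:lower} is
\begin{equation}\label{eq:kernel}
\xi(q)=-\log(1-zq)-zq=\sum_{p\ge2}\frac{z^pq^p}{p}.
\end{equation}
It has no linear term. The main work is to show that, for one fixed projection, the maximizer is distributed nearly as the latent vector must be.

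\subsection{Large Rate per Latent Variable}\label{sec:large}
\begin{proposition}\label{prop:field}
Let $\Lambda=\sqrt\theta\,e^{R_\theta/r}$. Suppose that $r\to\infty$, $N_\theta/r\to\infty$, $\lambda_1N_\theta=o(r\Lambda^2)$, and (A3) holds. Then for every fixed $\varepsilon>0$,
\[
\cE\big(\bK,r,(1+\varepsilon)\Lambda\big)\le D_\theta-(1-o(1))\,r\theta .
\]
\end{proposition}

Here the $i$-th active coordinate of the generator is a random polynomial of variance $\lambda_i-\theta$ and degree proportional to $1/\lambda_i$. Adding white noise of variance $\theta$ to these coordinates reproduces their target law almost exactly, which gives error $D_\theta$. We then move the latent vector so as to cancel the component of the noise tangent to the generated manifold. This saves a further $r\theta$ and leaves the latent distribution unchanged.

\subsection{White Data}
\begin{corollary}\label{cor:white}
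Let $r\to\infty$ and $d/r\to\infty$.
\begin{itemize}
\item[(a)] For fixed $L>0$, $\big(d-\cE(\bI_d,r,L)\big)/r\to z-\log(1-z)$, where $z\in(0,1)$ solves $z^2=L^2(1-z)$.
\item[(b)] For fixed $\Delta\in(0,1)$ and $d=o(r^{3/2})$,
\[
\inf\{L:\cE(\bI_d,r,L)\le\Delta d\}=(1+o(1))\,e^{-1/2}\Delta^{\frac12-\frac d{2r}}.
\]
\end{itemize}
\end{corollary}

For $L=1$ we have $z=\varphi^{-1}$ and $1-z=\varphi^{-2}$, which gives the constant $1.580\ldots$ of the introduction.

\section{Discussion}
For linear generators, the baseline on the Gaussian benchmark is PCA. For Lipschitz generators with a small latent space, it is the curve \eqref{eq:curve}. An optimal generator spreads its $r$ latent variables over all eigenvalues above a water level, and that level depends on $r$ and $L$ together.

The regime where $r$ is proportional to $d$ remains open, and (A1) cannot simply be dropped. To see this, take $\bK=\bI_d$, $r=(1-\eta)d$ and $\theta=\eta$, with $\eta$ small. Then $L_\theta$ is close to $1$, and the error in \eqref{eq:curve} is at most $2\eta^2d$. On the other hand, there are $\eta d$ orthonormal directions orthogonal to the range of $\EE\nabla G(X)$. In each of them $G$ has no linear Hermite component, so its variance is at most $L_\theta^2/2$. The true error is therefore at least $\eta d(1-L_\theta/\sqrt2)^2$.

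Our results concern the population optimum. They do not bound the size of a network that attains it, or show that gradient training finds one. It would also be interesting to know for which non-Gaussian data Theorem \ref{thm:general} is sharp.

\appendix
\section{Proofs}\label{sec:proofs}
Let $\gamma$ be the standard Gaussian measure. Let $S$ be the sphere of radius $\sqrt r$ in $\RR^r$ and $\sigma$ its uniform probability measure. Besides Gaussian concentration, we use the following classical facts.
\begin{itemize}
\item \emph{Kirszbraun.} A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
\item \emph{Talagrand.} $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$.
\item \emph{Hypercontractivity.} If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $t\bI$, then $\PP(g\in A,\,g'\in A)\le\gamma(A)^{2/(1+|t|)}$.
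\item \emph{Chevet--Gordon.} For a standard Gaussian matrix $B$ with $k$ rows, a standard Gaussian vector $g$ and a bounded set $U$,
$\EE\sup_{u\in U}\|Bu\|\le\sqrt k\sup_{u\in U}\|u\|+\EE\sup_{u\in U}\ip gu$.
\item \emph{Hardy--Littlewood.} If $w^*(x)$ is the supremum of the averages of $w\ge0$ over balls centered at $x\in\RR^r$, then $\mathrm{vol}\{w^*>\kappa\}\le3^r\kappa^{-1}\int w$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:tube}}
Replacing $(G,c)$ by $(G/\sqrt\theta,c/\theta)$, we may take $\theta=1$. With $Z\sim\cN(0,\bI_d)$,
\begin{equation}\label{eq:wills}
(2\pi)^{-d/2}\int e^{-f/2}=\EE\sup_x\exp\Big(\ip Z{G(x)}-\tfrac12\|G(x)\|^2-\tfrac c2\|x\|^2\Big).
\end{equation}
For the map $x\mapsto Lx$ into $\RR^r$, the right side equals
$\EE\exp\big(\frac{L^2\|X\|^2}{2(L^2+c)}\big)=(1+L^2/c)^{r/2}$. We show that this is the largest possible value. By continuity and monotone convergence, it suffices to compare the two suprema over a finite set $\{x_i\}$.

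Put $C_{ij}(t)=(1-t)\ip{G(x_i)}{G(x_j)}+tL^2\ip{x_i}{x_j}$ for $t\in[0,1]$. Let $U(t)$ be Gaussian with covariance $C(t)$ and means $-\frac12C_{ii}(t)-\frac c2\|x_i\|^2$. For $\beta>1$ let $F(u)=(\sum_ie^{\beta u_i})^{1/\beta}$. Direct differentiation gives $\sum_j\partial_{ij}F=\partial_iF$, and $\partial_{ij}F\le0$ for $i\ne j$. By Gaussian interpolation,
\begin{align*}
\frac d{dt}\EE F(U(t))&=\frac12\sum_{i,j}\dot C_{ij}\,\EE\partial_{ij}F-\frac12\sum_i\dot C_{ii}\,\EE\partial_iF\\
&=-\frac14\sum_{i\ne j}\Big(L^2\|x_i-x_j\|^2-\|G(x_i)-G(x_j)\|^2\Big)\,\EE\partial_{ij}F\ \ge0 .
\end{align*}
As $\beta\to\infty$, $F(u)\to\max_ie^{u_i}$, and $F(u)\le\sum_ie^{u_i}$. Dominated convergence gives the comparison. \qed

\subsection{Proof of Theorems \ref{thm:general} and \ref{thm:lower}}
Take any coupling of $X$ and $Y$, and take $V$ independent of both. By the definition of $f$,
\[
\EE f(Y+V)\le\EE\|Y-G(X)\|^2+\EE\|V\|^2+cr .
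\]
Nonnegativity of relative entropy gives $h(Y+V)\le\EE f(Y+V)/(2\theta)+\log\int e^{-f/(2\theta)}$. Lemma \ref{lem:tube} now gives Theorem \ref{thm:general}.

For Theorem \ref{thm:lower}, let $V$ be Gaussian with variances $\max(\theta-\lambda_i,0)$ in the eigenbasis of $\bK$. The first three terms in Theorem \ref{thm:general} sum to $D_\theta+2\theta R_\theta$. Take $c=\theta z_\theta$. By \eqref{eq:zL}, $1+L_\theta^2/c=e^{2R_\theta/r}$ and $L_\theta^2/(c+L_\theta^2)=z_\theta$. Using $\log y\le y-1$,
\[
\cE(\bK,r,L)\ge D_\theta-r\theta z_\theta-r\theta\log\frac{c+L^2}{c+L_\theta^2}
\ge D_\theta-r\theta z_\theta\frac{L^2}{L_\theta^2}.
\]
Finally, $\theta z_\theta/L_\theta^2=(1-z_\theta)/z_\theta=1/(e^{2R_\theta/r}-1)$. \qed

\subsection{Proof of Proposition \ref{prop:spin}}
The explained variance is the supremum of
\begin{equation}\label{eq:gain}
2\EE\ip Y{G(X)}-\EE\|G(X)\|^2
\end{equation}
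over $L$-Lipschitz generators and couplings. Let $\xi$ be the series \eqref{eq:kernel} truncated at a fixed degree $\bar p\ge3$, and put $a=\int_0^1\sqrt{\xi''(q)}\,dq$. Then $\xi'(1)<L^2$. As $\bar p\to\infty$, we have $a\to-\log(1-z)$ and $2a-\xi(1)\to z-\log(1-z)$. So it suffices to reach $r(2a-\xi(1)-o(1))$, and we may assume $2a>\xi(1)$. Constants $C$ may depend on $z$ and $\bar p$.

\paragraph{The generator.} For $x\in S$ let
\[
\Psi(x)=\sqrt r\,\bigoplus_{p=2}^{\bar p}\sqrt{z^p/p}\;(x/\sqrt r)^{\otimes p},\qquad H(x)=\frac{B\Psi(x)}{\sqrt k},
\]
where $B$ is a standard Gaussian matrix with $k$ rows. Let $U$ be the set of difference quotients $(\Psi(x)-\Psi(x'))/\|x-x'\|$. Since $1-q^p\le p(1-q)$ on $[-1,1]$, every element of $U$ has norm at most $\sqrt{\xi'(1)}$. By telescoping, its degree-$p$ part is a sum of $p$ rank-one tensors of norm at most $1$. The supremum of a standard Gaussian $p$-tensor over unit rank-one tensors has mean at most $C\sqrt r$. Hence, for a standard Gaussian $g$,
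\begin{equation}\label{eq:width}
\EE\sup_{u\in U}\ip gu\le C\sqrt r,\qquad \EE\max_{x\in S}\ip g{\Psi(x)}^2\le Cr^2 .
\end{equation}
By Chevet--Gordon and concentration, $\Lip(H)\le L$ with probability $1-o(1)$. On that event, let $G$ be an $L$-Lipschitz extension of $H$ to $\RR^r$.

\paragraph{The energy.} The process $\ip g{\Psi(x)}$ is the spherical mixed $p$-spin Hamiltonian with mixture $\xi$ and no external field. Theorem 1 of \cite{chensen} states that
\[
\lim_{r\to\infty}\frac1r\EE\max_{x\in S}\ip g{\Psi(x)}=\min_\zeta\frac12\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq .
\]
The minimum is over the positive functions $\zeta(q)=\zeta(0)-\int_0^q\alpha$ on $[0,1]$, with $\alpha$ nonnegative, nondecreasing and right-continuous. By the arithmetic-geometric mean inequality, the limit is at least $a$.

Fix a small $\delta>0$. Let $x_1,\dots,x_M$ be a $\delta\sqrt r$-net of $S$ with $\log M\le\beta:=r\log(3/\delta)$, and let $\pi_j$ be the $\sigma$-measure of the $j$-th Voronoi cell. Take $Y\sim\cN(0,\bI_k)$ independent of $B$, and set $g=B^tY/\|Y\|$. This is a standard Gaussian vector independent of $Y$. Since $\Psi$ is injective, the maximizer of $\ip g{\Psi(x)}$ is almost surely unique, and it is uniform by rotation invariance. Let $\iota$ be the index of its cell, and put
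\[
\Gamma(B)=\EE\big[\,2\ip Y{H(x_\iota)}-\|H(x_\iota)\|^2\ \big|\ B\,\big].
\]
We have $\ip Y{H(x)}=\|Y\|\ip g{\Psi(x)}/\sqrt k$. By \eqref{eq:width}, moving from the maximizer to $x_\iota$ loses at most $C\delta r$ in expectation. Given $Y$, the part of $B$ orthogonal to $Y$ is independent of $g$, so $\EE\|H(x_\iota)\|^2\le r\xi(1)+Cr^2/k$. Therefore
\begin{equation}\label{eq:Gamma}
\EE\Gamma(B)\ge r\big(2a-\xi(1)-C\delta-o(1)\big).
\end{equation}

\paragraph{The latent marginal.} Let $\hat\pi_j=\PP(\iota=j\mid B)$. Two independent copies of $Y$ with the same $B$ give vectors $g,g'$ whose conditional correlation $t$ is the inner product of two uniform unit vectors in $\RR^k$. Jensen's inequality, hypercontractivity and concavity give
\[
\EE\,\mathrm{KL}(\hat\pi\|\pi)\le\log\sum_j\frac{\EE\hat\pi_j^2}{\pi_j}
\le\log\EE\sum_j\pi_j^{\frac{1-|t|}{1+|t|}}
\le\log\EE e^{2\beta|t|}\le\log2+\frac{2\beta^2}k=o(r).
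\]
Next let $\mu_j=\EE[Y\mid\iota=j,B]$. By Jensen's inequality, $e^{\|\mu_j\|^2}\le e^{\|\mu_j\|^2/2}/\hat\pi_j$. Hence $\sum_j\hat\pi_j\|\mu_j\|^2\le2\beta$, and for every $B$,
\begin{equation}\label{eq:mu}
\Gamma(B)=\sum_j\hat\pi_j\|\mu_j\|^2-\sum_j\hat\pi_j\|\mu_j-H(x_j)\|^2\le2\beta .
\end{equation}
Discarding an event of probability $o(1)$ thus costs only $o(r)$ in \eqref{eq:Gamma}. So we can fix $B$ such that $\Lip(H)\le L$, $\mathrm{KL}(\hat\pi\|\pi)\le\delta^2r$, and $\Gamma(B)\ge r(2a-\xi(1)-C\delta-o(1))\ge0$.

Given $\iota=j$, draw $\tilde X$ from $\gamma$ conditioned on the cone over the $j$-th cell. The relative entropy of its law with respect to $\gamma$ is $\mathrm{KL}(\hat\pi\|\pi)$. By Talagrand's inequality we can couple $\tilde X$ to $X\sim\gamma$ with $\EE\|X-\tilde X\|^2\le2\delta^2r$, keeping $X$ conditionally independent of $Y$ given $\iota$. Since $\EE(\|\tilde X\|-\sqrt r)^2\le2$, we get $\EE\|X-x_\iota\|^2\le9\delta^2r$ for large $r$.

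For this coupling, \eqref{eq:gain} equals $\EE\|\mu_\iota\|^2-\EE\|\mu_\iota-G(X)\|^2$. Since $\Gamma(B)\ge0$, \eqref{eq:mu} gives $\EE\|\mu_\iota-G(x_\iota)\|^2\le2\beta$. By the triangle inequality in $L^2$, \eqref{eq:gain} is at least
\[
\Gamma(B)-6L\delta\sqrt{2\beta r}-9L^2\delta^2r .
\]
Divide by $r$, let $r\to\infty$, and then let $\delta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:field}}
By scaling, take $\theta=1$. The generator outputs zero on the inactive eigenvectors, which costs exactly their share of $D_\theta$. So we may assume that $\bK=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ with every $\lambda_i>1$, and then $D_\theta=k$. Write $R=R_\theta$ and $N=N_\theta$. Fix a small $\varepsilon>0$ and put
\[
L=e^{\varepsilon}\Lambda=e^{\varepsilon+R/r},\qquad P=\frac{rL^2}N,\qquad s_i=\lambda_i-1,\qquad p_i=2\Big\lceil\frac P{2\lambda_i}\Big\rceil .
\]
The hypotheses give $\lambda_1=o(P)$ and $P=o(L^2)$. Hence $\min_ip_i\to\infty$, and for large $r$,
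\begin{equation}\label{eq:deg}
\sum_is_ip_i=(1+o(1))\,rL^2,\qquad s_ip_i\le2P,\qquad p_i\le2P .
\end{equation}
They also give $\log L=O(\sqrt r)$, $N\le2R\le2r^{3/2}$, and $r\le k\le\Tr\bK\le r^{O(1)}$. We call a quantity \emph{negligible} if it is $O(r^{-m})$ for every $m$.

Let $H_i(x)=\sqrt{s_i}\,\ip{g_i}{(x/\sqrt r)^{\otimes p_i}}$ for $x\in S$, where the $g_i$ are independent standard Gaussian tensors. Its covariance is $s_iq^{p_i}$, where $q=\ip x{x'}/r$. The map $H=(H_1,\dots,H_k)$ is even. Its Jacobian $J$ at $x$, in an orthonormal basis of the tangent space, is a $k\times(r-1)$ matrix with independent $\cN(0,s_ip_i/r)$ entries. For a tangent vector $v$, write $Q(v)=H(\exp_xv)-H(x)-Jv$, where $\exp_x$ is the exponential map of $S$.

We need three lemmas. The first says that $H$ is locally close to $L$ times an isometry.

\begin{lemma}\label{lem:local}
Fix $\eta,M>0$. The following hold for large $r$.
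\begin{itemize}
\item[(a)] With probability at least $1-e^{-Mr}$, all singular values of $J$ lie in $[e^{-\eta}L,e^\eta L]$. Moreover, $\EE\|\bI-J^tJ/L^2\|_F^2=o(r)$.
\item[(b)] Uniformly in $v$, $\EE\|Q(v)\|^2\le o(r)\,(L^2\|v\|^2/r)^2$. If $\|v\|\le16\sqrt r/L$, then $\PP(\|Q(v)\|>\eta\sqrt r)\le e^{-Mr}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a unit vector $v$, the coordinates of $Jv$ are independent. By \eqref{eq:deg}, their variances sum to $(1+o(1))L^2$ and are uniformly $o(L^2/r)$. So $\|Jv\|/L$ deviates from $1$ by any fixed amount with probability at most $e^{-M'r}$, for every fixed $M'$. A union bound over a $\frac14$-net of at most $9^r$ points controls the operator norm of $\bI-J^tJ/L^2$. Also, $J^tJ/L^2$ has mean $(1+o(1))\bI$ and entries of variance $O(P/(rL^2))=o(1/r)$, which gives the second claim.

(b) Along a unit-speed great circle, $H_i$ has covariance $s_i\cos^{p_i}(t/\sqrt r)$. Its second derivative therefore has variance at most $3s_ip_i^2/r^2$. By Taylor's formula, the coordinates of $Q(v)$ are independent centered Gaussians with variances at most $s_ip_i^2\|v\|^4/r^2$. Now \eqref{eq:deg} and $P=o(L^2)$ give the first claim. For $\|v\|\le16\sqrt r/L$ these variances are uniformly $o(1)$, and concentration gives the second.
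\end{proof}

\begin{lemma}\label{lem:cover}
Let $X_0\sim\sigma$, $W\sim\cN(0,\bI_k)$ and $H$ be independent, and let $Y_0=H(X_0)+W$. The expected total variation distance between the law of $Y_0$ given $H$ and $\cN(0,\bK)$ is negligible.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} The density of $\cN(H(x),\bI)$ with respect to $\cN(0,\bK)$ is $f=\prod_if_i$, where
\[
\log f_i(x,y)=\tfrac12\log\lambda_i+\tfrac12\big(y_i^2/\lambda_i-(y_i-H_i(x))^2\big).
\]
Call $(x,y)$ \emph{typical} if $\sum_{i\le j}\log f_i\le\frac12\sum_{i\le j}\log\lambda_i+r^{0.9}$ for every $j\le k$. Let $\eta=\varepsilon/4$, and let $\Pi$ be the projection onto the range of $J$. Call a typical pair \emph{good} if the singular values of $J$ lie in $[e^{-\eta}L,e^\eta L]$ and $\|\Pi(y-H(x))\|^2\le(1+\eta)r$.

When $y=H(x)+W$, the variables $\log f_i-\frac12\log\lambda_i$ are independent. Each is distributed as $\sqrt{\rho_i}$ times a product of two independent standard normals, so its moment generating function at $\beta\in[0,\frac12]$ is $(1-\rho_i\beta^2)^{-1/2}\le e^{\rho_i\beta^2}$. Taking $\beta=r^{-0.7}$, typicality fails with probability at most $k\exp(2r^{0.1}-r^{0.2})$. Also $\|\Pi W\|^2\sim\chi^2_{r-1}$. With Lemma \ref{lem:local}(a), this shows that $(X_0,Y_0)$ is good except with negligible probability.

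Let $Y\sim\cN(0,\bK)$ be independent of $H$, and set
\[
Z=\int f(x,Y)\,\sigma(dx),\qquad Z_1=\int f(x,Y)\mathbf 1\{(x,Y)\text{ good}\}\,\sigma(dx).
\]
The expected distance in the lemma is $\frac12\EE|Z-1|$. We have $Z_1\le Z$ and $\EE Z=1$, and $1-\EE Z_1$ is negligible. So it suffices to bound $\EE Z_1^2$ by $1$ plus a negligible term. Now $\EE Z_1^2\le\EE A(q)$, where $q$ is the overlap of two independent uniform points of $S$ and, for $x,x'$ of overlap $q$,
\[
A(q)=\EE\big[f(x,Y)f(x',Y)\,\mathbf 1\{(x,Y)\text{ good},\ (x',Y)\text{ typical}\}\big].
\]
Put $u=\log(1/|q|)$. Since $1-q^2\sim\mathrm{Beta}(\frac{r-1}2,\frac12)$,
\begin{equation}\label{eq:cap}
\PP(u\le u_0)\le(2u_0)^{(r-1)/2}\le e^{o(r)}(2u_0)^{r/2}\qquad\text{for }u_0\ge L^{-2}.
\end{equation}

\emph{Step 2: a bound at every overlap.} With $\xi_i=q^{p_i}$, Gaussian integration gives
\[
\EE\sqrt{f_i(x,Y)f_i(x',Y)}=\big(1+\tfrac12s_i(1-\xi_i)\big)^{-1/2},\qquad
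\EE f_i(x,Y)f_i(x',Y)=\frac1{1-\rho_i\xi_i}.
\]
Let $\tau=Pu/3$, so that $\xi_i\le e^{-3\tau/\lambda_i}$. The indices with $\lambda_i\ge2\tau$ form an initial segment $i\le j$. Use typicality to bound the square root of $\prod_{i\le j}f_i(x,Y)f_i(x',Y)$, and then drop the indicator. This gives
\[
A(q)\le e^{r^{0.9}}\prod_{i\le j}\Big(\frac{\lambda_i}{1+\frac12s_i(1-\xi_i)}\Big)^{1/2}\prod_{i>j}\frac1{1-\rho_i\xi_i}.
\]
Every factor in the two products is at most $\big(\frac{\lambda_i+\tau}{1+\tau}\big)^{1/2}$. Indeed, put $t=\tau/\lambda_i$. For $t\le\frac12$ we have $e^{-3t}\le\frac{1-t}{1+t}$, so $1+\frac12s_i(1-\xi_i)\ge\lambda_i\frac{1+\tau}{\lambda_i+\tau}$. For $t>\frac12$ we have $2e^{-3t}\le\frac1{1+t}$, so $(1-\rho_i\xi_i)^2\ge1-\frac{\rho_i}{1+t}=\frac{1+\tau}{\lambda_i+\tau}$. Thus
\begin{equation}\label{eq:A}
A(q)\le e^{o(r)+\cI(Pu/3)},\qquad\cI(\tau):=\frac12\sum_i\log\frac{\lambda_i+\tau}{1+\tau}.
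\end{equation}

Let $\nu(\tau)=\sum_is_i/(\lambda_i+\tau)$, so that $-2\cI'(\tau)=\nu(\tau)/(1+\tau)$. On $[0,1]$ this is at least $N/4$. Since $\cI(0)=R$,
\begin{equation}\label{eq:I1}
e^{2\cI(\tau)/r}\le L^2e^{-N\tau/(4r)}\qquad(\tau\le1).
\end{equation}
For larger $\tau$, consider $\psi(\tau)=(1+\tau)e^{2\cI(\tau)/r}$. Its logarithmic derivative is $(1-\nu(\tau)/r)/(1+\tau)$. So $\psi$ decreases up to the point $\tau_1>1$ where $\nu(\tau_1)=r$, and increases afterwards. By \eqref{eq:I1} and $N/r\to\infty$,
\[
\tau_1\le\psi(\tau_1)\le\psi(1)\le2P\,(N/r)\,e^{-N/(4r)}=o(P).
\]
Let $\tau_2=\lambda_1+\tau_1=o(P)$. Then $\sum_is_i\le\tau_2\nu(\tau_1)=r\tau_2$, and so $2\cI(\tau)\le r$ for $\tau\ge\tau_2$. On $[1,\tau_2]$ we have $\psi\le\max(\psi(1),\psi(\tau_2))=o(P)$. In summary,
\begin{equation}\label{eq:I2}
\sum_is_i=o(rP),\qquad e^{2\cI(\tau)/r}\le\frac{o(P)}\tau+e\quad\text{uniformly for }\tau\ge1 .
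\end{equation}

\emph{Step 3: far pairs, $u\ge1/100$.} Fix $m$. For large $r$, we have $\xi_i\le\frac12$ and
\[
\xi_i\le e^{-p_i/200}|q|^{p_i/2}\le(200\lambda_i/P)\,q^{2m+2}.
\]
Dropping the indicator and using \eqref{eq:I2},
\[
A(q)\le\exp\Big(2\sum_i\rho_i\xi_i\Big)\le\exp(rq^{2m+2}/8)\le1+rq^{2m+2}e^{rq^2/8}.
\]
The even moments of $\sqrt r\,q$ are at most those of a standard normal. So far pairs contribute at most $1+O(r^{-m})$ to $\EE A(q)$.

\emph{Step 4: intermediate pairs, $120/L^2\le u\le1/100$.} Cover this range by $O(\sqrt r)$ intervals $[u_0,2u_0]$ with $u_0$ in the range. By \eqref{eq:cap} and \eqref{eq:A}, each contributes at most
\[
e^{o(r)}\big(4u_0\,e^{2\cI(Pu_0/3)/r}\big)^{r/2}.
\]
If $Pu_0/3\le1$, the bracket is at most $4u_0L^2e^{-u_0L^2/12}\le\frac12$ by \eqref{eq:I1}. Otherwise it is at most $o(1)+4eu_0\le\frac12$ by \eqref{eq:I2}. The total contribution is exponentially small.

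\emph{Step 5: near pairs, $u\le120/L^2$.} Here \eqref{eq:A} would lose a constant factor in $L$, so we linearize instead. Up to sign, $x'=\exp_xv$ with $\|v\|\le16\sqrt r/L$. Absorb the factor $f(x,Y)$ in $A(q)$ into the law of $Y$, so that $Y=H(x)+W$. With $b=H(x')-H(x)=Jv+Q(v)$,
\[
\log\frac{f(x',Y)}{f(x,Y)}=\ip Wb-\tfrac12\|b\|^2\le\ip W{Jv}-\tfrac12\|Jv\|^2+\ip{W-Jv}{Q(v)}.
\]
For a good pair, $\|Jv\|\le32\sqrt r$. Also, $W$ is independent of $Q(v)$. Lemma \ref{lem:local}(b), applied with a sufficiently small threshold, therefore shows that the pair is good and the last term exceeds $\eta r$ with probability at most $e^{-3r}$. On that event use $f(x',Y)\le e^{R+o(r)}$, and otherwise use $f(x,Y)\le e^{R+o(r)}$. Both bounds hold by typicality. We obtain
\[
A(q)\le e^{R+o(r)}\Big(e^{\eta r}\,\EE\big[\mathbf 1_{\rm good}\,e^{\ip W{Jv}-\|Jv\|^2/2}\big]+e^{-3r}\Big).
\]
The exponential map does not increase volume, and $S$ has area $(2\pi e)^{r/2}e^{o(r)}$. For a good pair,
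\[
\int_{\RR^{r-1}}e^{\ip W{Jv}-\|Jv\|^2/2}dv=\frac{(2\pi)^{(r-1)/2}e^{\|\Pi W\|^2/2}}{\sqrt{\det J^tJ}}\le(2\pi e)^{r/2}L^{-r}e^{3\eta r/2+o(r)} .
\]
By \eqref{eq:cap}, near pairs have probability at most $e^{o(r)}(16/L)^r$. Since $e^RL^{-r}=e^{-\varepsilon r}$, they contribute at most
\[
e^{-\varepsilon r+o(r)}\big(e^{5\eta r/2}+16^re^{-3r}\big).
\]
This is exponentially small because $\eta=\varepsilon/4$ and $16<e^3$. Steps 3--5 give the required bound on $\EE Z_1^2$.
\end{proof}

The map $H$ may have a large derivative at rare points. The last lemma removes them. Put $\bar H(x)=H(\sqrt r\,x/\|x\|)$.

\begin{lemma}\label{lem:repair}
For large $r$ and every realization of $H$, there is a map $G:\RR^r\to\RR^k$ with $\Lip(G)\le(1+C\varepsilon)L$ and $\sup\|G\|\le r^{O(1)}$ that agrees with $\bar H$ on a set $\Omega$. Here $C$ is an absolute constant, and $\EE\gamma(\Omega^c)$ is negligible.
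\end{lemma}

\begin{proof}
Let $T_j=\{x:|\|x\|-\sqrt r|\le j\varepsilon\sqrt r\}$, and set
\[
\ell=\frac{e^\varepsilon L}{1-3\varepsilon},\qquad w=\max(\|\nabla\bar H\|_{\rm op}-\ell,0)\,\mathbf 1_{T_3},\qquad\kappa=L(\varepsilon/2)^{r+1}.
\]
Put $b_0=(\sum_is_i)^{1/2}+(\lambda_1r)^{1/2}$. Then $b_0\le r^{O(1)}$, and $b_0=o(L\sqrt r)$ by \eqref{eq:I2}. Define
\[
\Omega=\{x\in T_1:\ \|\bar H(x)\|\le b_0,\ w^*(x)\le\kappa\}.
\]
By Lemma \ref{lem:local}(a) and Cauchy--Schwarz, $\EE w(x)\le Le^{-Mr}$ for every fixed $M$ and large $r$. The volume of $T_3$ is at most $C^r$, and the density of $\gamma$ is at most $1$. So the Hardy--Littlewood inequality shows that $\EE\gamma\{w^*>\kappa\}$ is exponentially small. The other two conditions in $\Omega$ fail with exponentially small probability, by concentration.

Let $x,x'\in\Omega$ and $\delta=\|x-x'\|$. If $\delta\ge\varepsilon\sqrt r$, then $\|\bar H(x)-\bar H(x')\|\le2b_0\le L\delta$. Suppose that $\delta<\varepsilon\sqrt r$. For $t\le2\delta$, the ball $B(x,t)$ lies in $T_3$. Integrating along rays from $x$ shows that the average over $y\in B(x,t)$ of
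\[
\max\big(\|\bar H(y)-\bar H(x)\|-\ell\|y-x\|,\,0\big)
\]
is at most $t\,w^*(x)\le t\kappa$. The same holds at $x'$. Averaging the triangle inequality over $y\in B(x',\varepsilon\delta)\subset B(x,2\delta)$ gives
\[
\|\bar H(x)-\bar H(x')\|\le\ell(1+2\varepsilon)\delta+(2/\varepsilon)^r\,2\delta\kappa+\varepsilon\delta\kappa\le(1+C\varepsilon)L\delta .
\]
Extend $\bar H|_\Omega$ by Kirszbraun's theorem, and project onto the ball of radius $b_0$.
\end{proof}

We can now build the coupling. Take $X_0,W,Y_0$ as in Lemma \ref{lem:cover}, and let $J=O(J^tJ)^{1/2}$ be the polar decomposition of the Jacobian at $X_0$. Almost surely $O$ is an isometry from the tangent space into $\RR^k$. Given $(H,X_0)$, the vector $\omega=O^tW$ is standard Gaussian in the tangent space, so $(X_0,\omega)$ is independent of $H$. Set
\[
X_1=\exp_{X_0}(\omega/L).
\]
By rotation invariance, $X_1$ is exactly uniform on $S$ given $H$. The vector $W-O\omega$ is centered given $(H,X_0,\omega)$, with conditional second moment $k-(r-1)$. Hence
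\begin{equation}\label{eq:cost}
\EE\big[\|Y_0-H(X_1)\|^2\mid H\big]=k-(r-1)+\EE\big[\|(O-J/L)\omega-Q(\omega/L)\|^2\mid H\big].
\end{equation}
Since $\|O-J/L\|_F\le\|\bI-J^tJ/L^2\|_F$, Lemma \ref{lem:local} shows that the last term has mean $o(r)$.

By Markov's inequality, we can fix $H$ for which this term is $o(r)$, while the distance in Lemma \ref{lem:cover} and $\gamma(\Omega^c)$ are both negligible. Let $X\sim\gamma$ have the direction of $X_1$ and an independent radius. Couple $Y\sim\cN(0,\bK)$ maximally to $Y_0$. Then $(Y,G(X))=(Y_0,H(X_1))$ outside an event of negligible probability. That event contributes negligibly to the cost, because $\EE\|Y-G(X)\|^4\le r^{O(1)}$. So \eqref{eq:cost} gives
\[
\EE\|Y-G(X)\|^2\le k-r+o(r),\qquad\Lip(G)\le(1+C\varepsilon)e^\varepsilon\Lambda .
\]
Since $\varepsilon$ can be arbitrarily small, the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
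The lower bound is Theorem \ref{thm:lower}. For the upper bound, we may pass to a subsequence on which $R_\theta/r$ converges in $[0,\infty]$. Note that $N_\theta\le2R_\theta$.

Suppose first that the limit is finite. By (A1), $\rho_1\to0$, so $\lambda_1/\theta\to1$. The number $k$ of active eigenvalues is at least $N_\theta/\rho_1$, so $k/r\to\infty$. We have $\Tr\bK-D_\theta\le2\lambda_1R_\theta$ and $R_\theta=O(rz_\theta)$. It is therefore enough to explain variance
\begin{equation}\label{eq:target}
(1-o(1))(2\theta R_\theta+r\theta z_\theta)=(1-o(1))\,r\theta\big(z_\theta-\log(1-z_\theta)\big).
\end{equation}
Adding independent centered noise to $Y$ does not change \eqref{eq:gain}. So the explained variance for $\bK$ is at least that for $\theta\bI_k$. If $z_\theta\to z_0>0$, rescale and apply Proposition \ref{prop:spin} with any $z<z_0$, and then let $z\uparrow z_0$. If $z_\theta\to0$, the linear map $x\mapsto(L_\theta x,0)$ explains $r(2\sqrt\theta L_\theta-L_\theta^2)=(2+o(1))r\theta z_\theta$. In both cases we reach \eqref{eq:target}.

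Now suppose that $R_\theta/r\to\infty$. Then $z_\theta\to1$ and $L_\theta\sim\sqrt\theta e^{R_\theta/r}$. We have $N_\theta/r\to\infty$: this follows from (A1) when $\rho_1\ge\frac12$, and from $N_\theta\ge R_\theta$ when $\rho_1\le\frac12$. Since $\theta N_\theta\le2\theta R_\theta=o(rL_\theta^2)$, (A2) gives $\lambda_1N_\theta=o(rL_\theta^2)$.

Fix $\varepsilon>0$, and define $\theta'>\theta$ by $R_{\theta'}=R_\theta-\varepsilon r$. The function $1-e^{-y}$ is $1$-Lipschitz on $y\ge0$, so $N_{\theta'}\ge N_\theta-2\varepsilon r$. Also $N_{\theta'}\log(\theta'/\theta)\le2\varepsilon r$, and hence $\theta'/\theta\to1$. Proposition \ref{prop:field} thus applies at the level $\theta'$, where $\Lambda=(e^{-\varepsilon}+o(1))L_\theta$. Since $dD_\theta=-2\theta\,dR_\theta$ by \eqref{eq:wf},
\[
\cE(\bK,r,L_\theta)\le D_{\theta'}-(1-o(1))r\theta'\le D_\theta-(1-2\varepsilon-o(1))\,r\theta .
\]
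Let $\varepsilon\to0$. \qed

\subsection{Proof of Corollary \ref{cor:white}}
For (a), combine Proposition \ref{prop:spin} with Theorem \ref{thm:general}, taking $V=0$, $\theta=1$ and $c=z$.

For (b), fix $a\ne0$ and take $\theta=\Delta\big(1+(1+a)r/d\big)$. Then $R_\theta=\frac d2\log(1/\theta)$, conditions (A1)--(A3) hold, and
\[
L_\theta=(1+o(1))\,e^{-(1+a)/2}\Delta^{\frac12-\frac d{2r}},\qquad
\cE(\bI_d,r,L_\theta)=\Delta d+(a+o(1))\,r\Delta .
\]
This error eventually exceeds $\Delta d$ if $a>0$, and is eventually below it if $a<0$. Since $\cE$ is nonincreasing in $L$, letting $a\to0$ from both sides proves the claim. \qed

\end{document}
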